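# Needles in the Horizon: Off-Policy Evaluation When Few Decisions Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling pays for every step of an episode, even when only a few actions affect the return. If the relevant states are known, the other likelihood ratios can be dropped. We determine what is possible when they are unknown and the state space is too large for states to recur. With horizon $H$, per-step chi-square divergence at most $\chi$, and at most $k$ relevant states per trajectory, the minimax number of episodes for error $\varepsilon\to0$ is asymptotic to $\sum_{j\le k}\binom Hj\chi^j/(4\varepsilon^2)$. It is attained without identifying any relevant state. When the number of relevant steps is random, with $m$-th moment at most $k_1\cdots k_m$, there is a dichotomy for every $\chi\ge1$. The cost is polynomial in $H$ at every fixed accuracy if $\sum_m(mk_m)^{-1/2}$ diverges, and exponential at some fixed accuracy otherwise. An exponential tail of scale $k$ gives degree $e^{\Theta(\sqrt k)}\log(1/\varepsilon)$. Finally, relevance must be judged under at least $k+1$ mixtures of the logging and target policies. If it is judged under the target alone, one unknown relevant state per trajectory is asymptotically as hard as no assumption.

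## 1 Introduction

Off-policy evaluation estimates the value of a target policy from episodes logged under another policy. The classical solution multiplies the return by one likelihood ratio per step (Precup et al., 2000). Its variance can grow exponentially with the horizon, and in general this is unavoidable (Jiang and Li, 2016). Shen et al. (2021) and Bossens and Thomas (2024) observed that a ratio can be omitted wherever the action does not affect the expected return. The variance is then exponential only in the number of remaining steps. Both methods need the set of relevant states, and estimate it from repeated visits to each state. They leave open whether any saving is guaranteed when that set cannot be learned state by state. We settle this question.

Consider an assistant that handles long customer conversations. Most of its messages could be reworded without changing the outcome, while a few, such as offering a refund, decide it. Which messages these are varies between conversations. The state is the whole transcript, so it is essentially never seen twice. An evaluator may have good reason to believe that few steps matter and still be unable to point to one.

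Our approach is to study the value along the segment joining the logging and target policies. The number of relevant steps controls the regularity of this function, wherever those steps occur. Its low-order derivatives at the logging policy can be estimated with variance polynomial in the horizon. Evaluation thus becomes extrapolation. We show that extrapolation gives polynomial cost whenever any method does.

**Contributions.** We (i) find the minimax sample complexity, including its leading constant, under a hard bound on the number of relevant steps; (ii) characterize the moment bounds on that number which allow cost polynomial in the horizon; (iii) show that the degree is $e^{\Theta(\sqrt k)}\log(1/\varepsilon)$ for exponential tails, and that a bound on the mean does not suffice; and (iv) determine exactly under how many policies a state must be irrelevant for the saving to be available.

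## 2 Preliminaries

### 2.1 Environment model

An MDP has finite state layers $\mathcal S_1,\dots,\mathcal S_{H+1}$ of arbitrary size, a finite action set, and a terminal reward $R\in[0,1]$. Intermediate rewards can be accumulated in the state. We write $V^\nu$, $Q^\nu$ and $\mathbb E_\nu$ for values, action values and expectations under a policy $\nu$.

The logging policy $\pi_0$ has full support, and the target policy $\pi_1$ satisfies
$$\sum_a\frac{(\pi_1(a\mid s)-\pi_0(a\mid s))^2}{\pi_0(a\mid s)}\le\chi\qquad\text{for all }s,$$
where $\chi>0$. An *instance* consists of an MDP and these two policies. Put $\pi_\lambda=(1-\lambda)\pi_0+\lambda\pi_1$ and $\mathbb E_0=\mathbb E_{\pi_0}$. Without a subscript, $\pi$ is the circle constant.

### 2.2 Full and truncated estimators

Let $\xi_t=\pi_1(a_t\mid s_t)/\pi_0(a_t\mid s_t)-1$. Under $\pi_0$, given the history up to $s_t$, this variable has mean zero and second moment at most $\chi$. Let $\sigma_j$ be the $j$-th elementary symmetric polynomial in $\xi_1,\dots,\xi_H$, with $\sigma_0=1$. For complex $z$, define
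$$J(z)=\mathbb E_0\Big[R\prod_{t=1}^H(1+z\xi_t)\Big]=\sum_{j=0}^Hz^j\,\mathbb E_0[R\sigma_j].$$
For $\lambda\in[0,1]$, $J(\lambda)$ is the value of $\pi_\lambda$. Our goal is to estimate $J(1)$.

From $n$ independent logged episodes, the *order-$k$ estimator* is
$$\hat J_k=\frac12+\frac1n\sum_{i=1}^n\Big(R^{(i)}-\frac12\Big)\sum_{j\le k}\sigma_j^{(i)}.$$
It takes $O(H(k+1))$ operations per episode. For $k=H$ it is ordinary importance sampling with baseline $1/2$. Its variance will be governed by
$$B_k=\sum_{j\le k}\binom Hj\chi^j\le(1+\chi H)^k.$$

### 2.3 Sample complexity

**Definition 2.1 (Minimax sample complexity).** For a class $\mathcal M$ of instances and $\varepsilon\in(0,1)$, let $n^*(\mathcal M,\varepsilon)$ be the least $n$ for which some estimator has root-mean-square error at most $\varepsilon$ on every instance in $\mathcal M$. The estimator sees the state space, both policies and $n$ logged episodes. It is not told the transitions or which states are relevant.

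## 3 The Hidden Relevance Problem

### 3.1 Relevant States and Budgets

**Definition 3.1 (Relevant state).** Let $\Lambda\subseteq[0,1]$ be nonempty. A nonterminal state $s$ is *$\Lambda$-irrelevant* if $Q^{\pi_\lambda}(s,\cdot)$ is constant for every $\lambda\in\Lambda$. Otherwise it is *$\Lambda$-relevant*. We omit the prefix when $\Lambda=[0,1]$, and write $N$ for the number of relevant states on a trajectory.

For example, a state whose transition ignores the action is irrelevant. The definition of Shen et al. (2021) corresponds to $\Lambda=\{1\}$. We compare the choices of $\Lambda$ in Section 3.5.

**Definition 3.2 (Budgets).** Fix $H$ and $\chi$.

- The class $\mathcal M_k^\Lambda$ contains the instances in which every possible trajectory has at most $k$ $\Lambda$-relevant states. We write $\mathcal M_k$ when $\Lambda=[0,1]$.
- A *profile* $\mathbf k$ is a nondecreasing sequence with $m\le k_m\le\infty$. The class $\mathcal M(\mathbf k)$ contains the instances with $\mathbb E_\nu[N^m]\le k_1\cdots k_m$ for every $m\ge1$ and every policy $\nu$.

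The profile $k_m=km$ describes an exponential tail of scale $k$. The profile $(k,\infty,\infty,\dots)$ bounds only the mean.

### 3.2 Cancellation at Irrelevant States

Two lemmas drive the upper bounds. The first applies the unbiasedness argument of Shen et al. (2021) to the entire segment of policies.

**Lemma 3.1 (Cancellation).** *For every complex $z$,*
$$J(z)=\mathbb E_0\Big[R\prod_{t:\ s_t\text{ relevant}}(1+z\xi_t)\Big].$$

*Proof.* For $\lambda\in[0,1]$, let $\nu_\lambda$ play $\pi_\lambda$ at relevant states and $\pi_0$ elsewhere. Suppose $V^{\nu_\lambda}=V^{\pi_\lambda}$ on layer $t+1$. Then their action values agree on layer $t$. At a relevant state the two policies coincide. At an irrelevant state all actions have the same value. Hence the values agree on layer $t$, and by backward induction on every layer. This proves the identity for $z\in[0,1]$. Both sides are polynomials, so it holds for all $z$. ∎

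The $\sigma_j$ need not be orthogonal, because earlier actions can change the variance of $\xi_t$. The bound that orthogonality would give holds nevertheless.

**Lemma 3.2 (Second moments).** *For all real $\alpha_0,\alpha_1,\dots$,*
$$\mathbb E_0\Big(\sum_j\alpha_j\sigma_j\Big)^2\le\sum_j\alpha_j^2\binom Hj\chi^j.$$

*Proof.* Let $W_t(\alpha)=\sum_j\alpha_j\sigma_j(\xi_1,\dots,\xi_t)$ and $\alpha'_j=\alpha_{j+1}$. Then $W_0(\alpha)=\alpha_0$ and $W_t(\alpha)=W_{t-1}(\alpha)+\xi_tW_{t-1}(\alpha')$. Conditioning on the history up to $s_t$ gives
$$\mathbb E_0W_t(\alpha)^2\le\mathbb E_0W_{t-1}(\alpha)^2+\chi\,\mathbb E_0W_{t-1}(\alpha')^2.$$
Induction on $t$ and Pascal's rule finish the proof. ∎

### 3.3 Hard Budgets

**Theorem 3.1 (Exact cost of a hard budget).** *For $0\le k\le H$,*
$$B_k\Big(\frac1{2\varepsilon}-\frac{\pi}{\min(1,\chi)^k}\Big)_+^2\ \le\ n^*(\mathcal M_k,\varepsilon)\ \le\ \Big\lceil\frac{B_k}{4\varepsilon^2}\Big\rceil.$$

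*Proof of the upper bound.* By Lemma 3.1, $J$ has degree at most $k$. Since $\mathbb E_0\sigma_j=0$ for $j\ge1$, the estimator $\hat J_k$ is unbiased. By Lemma 3.2 its variance is at most $B_k/(4n)$. ∎

The lower bound is proved in Section 4.

**Interpretation.** With the relevant states known, the importance weight has second moment at most $(1+\chi)^k$. Without them the correct quantity is $B_k$, which is about $(\chi H)^k/k!$ for fixed $k$ and large $H$. Moreover,
$$B_k=(1+\chi)^H\,\Pr\Big[\mathrm{Bin}\Big(H,\frac\chi{1+\chi}\Big)\le k\Big].$$
At a fixed ratio $k/H$, the saving over ordinary importance sampling is therefore exponential below the threshold $\chi/(1+\chi)$ and vanishes above it.

### 3.4 Moment Budgets

If rare episodes contain many relevant steps, $J$ can have degree $H$. Its smoothness then takes the place of its degree.

**Theorem 3.2 (Cost of a moment budget).** *Let $\mathbf k$ be a profile.*

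*(i) Let $q=\lceil\log(2/\varepsilon)\rceil$. If $\sum_{m=q+1}^d(mk_m)^{-1/2}\ge60$, then*
$$n^*(\mathcal M(\mathbf k),\varepsilon)\le\lceil e^{2d}B_d\rceil.$$
*The estimator uses only rewards and likelihood ratios, and takes $O(nHd)+\mathrm{poly}(d)$ arithmetic operations.*

*(ii) There is an absolute constant $c>0$ with the following property. Let $\chi\ge1$, and let $1\le q\le d\le cH$ be integers with $k_d<\infty$. If*
$$\sqrt{q/k_q}+\sum_{m=q+1}^d(mk_m)^{-1/2}\le c\qquad\text{and}\qquad\varepsilon\le c\,\frac{k_1\cdots k_q}{k_q^{\,q}},$$
*then $n^*(\mathcal M(\mathbf k),\varepsilon)\ge(cH/d)^d$.*

Proofs are in Appendices A and B.

**Sketch.** In the coordinate $z=\sin^2\theta$, the $m$-th derivative of $J$ is bounded by $\prod_{j\le m}14\sqrt{jk_j}$. An approximate Taylor polynomial with $m$ coefficients can therefore be moved a distance of order $(mk_m)^{-1/2}$ at the price of one coefficient. The sum in (i) says that $d$ coefficients are enough to reach the target. When the sum is small, we build an instance whose value changes by a constant between the two policies, although its derivatives of orders $1,\dots,d-1$ vanish at the logging policy.

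**Corollary 3.1 (Dichotomy).** *Fix $\chi\ge1$ and a profile $\mathbf k$. If*
$$\sum_{m=1}^\infty\frac1{\sqrt{mk_m}}=\infty,$$
*then $n^*(\mathcal M(\mathbf k),\varepsilon)$ is bounded by a polynomial in $H$ for every fixed $\varepsilon$. Otherwise it is $e^{\Theta(H)}$ for every sufficiently small fixed $\varepsilon$.*

*Proof.* If the series diverges, part (i) applies with a $d$ that does not depend on $H$.

If it converges, replace $k_m$ by $\min(k_m,m^3)$. This shrinks the class, makes all entries finite and preserves convergence. The terms are decreasing and summable, so $\sqrt{q/k_q}=q(qk_q)^{-1/2}\to0$. Some fixed $q$ therefore satisfies the first displayed condition in (ii) for all $d\ge q$. Take $d=\lfloor cH/e\rfloor$. The exponential upper bound is Theorem 3.1 with $k=H$. ∎

### 3.5 Policy-Specific Relevance

Definition 3.1 with $\Lambda=[0,1]$ involves a continuum of policies. Exactly $k+1$ of them are needed.

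**Theorem 3.3 (Number of reference policies).** *Let $1\le k<H$.*

*(i) If $|\Lambda|\ge k+1$, then $\mathcal M_k^\Lambda=\mathcal M_k$.*

*(ii) If $|\Lambda|\le k$ and $\chi\ge1$, then $n^*(\mathcal M_k^\Lambda,\varepsilon)\ge e^{(H-k)/8}$ whenever $\varepsilon\le\frac1{40}\prod_{\lambda\in\Lambda\setminus\{1\}}\frac{1-\lambda}2$.*

*(iii) For every $\chi>0$,*
$$n^*(\mathcal M_1^{\{1\}},\varepsilon)\ge(1+\chi)^H\Big(\frac1{2\varepsilon}-\pi H\Big)_+^2.$$

The proof is in Appendix C.

**Interpretation.** Suppose each trajectory has at most one state that is relevant under the target policy. If that state is revealed, $\lceil(1+\chi)/(4\varepsilon^2)\rceil$ episodes suffice. If it is hidden, part (iii) shows that ordinary importance sampling is minimax as $\varepsilon\to0$, constant included. No method for learning target-policy relevance can give a better worst-case asymptotic guarantee.

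## 4 Hard Instances

**Environment design.** All lower bounds use actions $\pm1$. In every state, $\pi_0$ plays $+1$ with probability $1/(1+\chi)$, and $\pi_1$ plays $+1$ always. Thus $\xi_t=\chi$ if $a_t=1$ and $\xi_t=-1$ otherwise. When $\chi=1$, actions under $\pi_\lambda$ are independent signs with mean $\lambda$.

A *design* consists of a finite-valued random variable $\zeta$, drawn at the start of each episode, and a function $h(\zeta,a_1,\dots,a_H)\in[-1,1]$. The state records the time, $\zeta$, and those past actions on which $h(\zeta,\cdot)$ depends. For a parameter $\gamma\in[-1,1]$, the reward is Bernoulli with mean $(1+\gamma h)/2$. If $h(\zeta,\cdot)$ ignores $a_t$, so does the transition at step $t$, and that state is irrelevant. Define
$$g(a)=\mathbb E_\zeta h(\zeta,a),\qquad v=g(1,\dots,1),\qquad\|g\|^2=\mathbb E_0g(a)^2.$$
The target value is $(1+\gamma v)/2$.

**Lemma 4.1 (Hiding the state).** *Suppose $v>0$ and a class $\mathcal M$ from Definition 3.2 contains the design's instance for every $\gamma$. Then*
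$$n^*(\mathcal M,\varepsilon)\ge\|g\|^{-2}\Big(\frac v{2\varepsilon}-\pi\Big)_+^2.$$

*Proof.* Replace every nonterminal state by $M$ copies, and enter a uniformly random copy at each step. Rename the states in each layer by an independent uniform permutation, fixed across episodes. Every resulting instance lies in $\mathcal M$.

With probability at least $1-Hn^2/M$, no copy index repeats within a layer during the $n$ episodes. This event is independent of the actions and rewards. Conditional on it, the names observed in each layer form a uniform list of distinct names, independent of the other layers, the actions and the rewards. An estimator with error $\varepsilon$ on $\mathcal M$ thus yields a randomized estimator that sees only actions and rewards. Its mean squared error is at most $\varepsilon^2/(1-Hn^2/M)$ for every $\gamma$.

For $|\gamma|\le\delta<1$, one such episode has Fisher information
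$$I(\gamma)=\mathbb E_0\frac{g^2}{1-\gamma^2g^2}\le\frac{\|g\|^2}{1-\delta^2}.$$
The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error for $\gamma$ below by $1/(n\,\mathbb EI(\gamma)+I_0)$. Here $I_0$ is the Fisher information of a smooth prior density that vanishes at the ends of its support. The prior $\delta^{-1}\cos^2(\pi\gamma/2\delta)$ on $[-\delta,\delta]$ has $I_0=\pi^2/\delta^2$. Letting $M\to\infty$ and optimizing $\delta$,
$$\frac{v^2}{4\varepsilon^2}\le\inf_{0<\delta<1}\Big(\frac{n\|g\|^2}{1-\delta^2}+\frac{\pi^2}{\delta^2}\Big)=(\sqrt n\,\|g\|+\pi)^2.\qquad∎$$

**Lower bound in Theorem 3.1.** Put $\beta=\max(1,\chi)$ and $Z=\sum_{j\le k}\binom Hj\beta^j$. Let $\zeta$ be a set $S$ of at most $k$ steps, drawn with probability $\beta^{|S|}/Z$, and let $h=\prod_{t\in S}(\xi_t/\beta)$. The instance lies in $\mathcal M_k$, and $g=Z^{-1}\sum_{j\le k}\sigma_j$. Here the $\xi_t$ are independent with variance $\chi$, so
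$$\|g\|^2=B_k/Z^2,\qquad v=B_k/Z\ge\min(1,\chi)^k.$$
Since $v^2/\|g\|^2=B_k$, Lemma 4.1 gives the claim. ∎

## 5 Consequences

Our bounds also cover MDPs in which every action matters slightly. Define the *influence* of a state as
$$\iota(s)=1-\sum_{s'}\min_aP(s'\mid s,a),$$
where $P$ is the transition kernel. With two actions, this is the total variation distance between the two transitions.

The table gives the growth of $n^*$ as $H\to\infty$. In each row, $\chi\ge1$, $k\ge1$ and a sufficiently small $\varepsilon$ are fixed.

| Assumption | Episodes |
|---|---|
| $N\le k$ | $\Theta(H^k)$ |
| $\sum_t\iota(s_t)\le k$ on every trajectory | at most $H^{O(k+\log(1/\varepsilon))}$ |
| $k_m=km$, with $k$ above an absolute constant | $H^{\exp(\Theta(\sqrt k))\log(1/\varepsilon)}$ |
| $k_m=m\log^2(em)$ | polynomial in $H$ |
| $k_m=m\log^{2+\delta}(em)$, $\delta>0$ | $e^{\Theta(H)}$ |
| $\mathbb E_\nu N\le1$ for all $\nu$ | $e^{\Theta(H)}$ |

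The first row is Theorem 3.1, and the last three follow from Corollary 3.1. Appendix D derives the other two.

**Interpretation.** One relevant step on average, measured from the start of the episode, still allows exponential cost. Suppose instead that the expected number of remaining relevant steps, the current one included, is at most $k$ from every state under every policy. Expanding $N^m$ over ordered tuples of steps and conditioning successively gives $\mathbb E_\nu N^m\le m!\,k^m$. The cost is then polynomial.

## 6 Related Work

**Dropping likelihood ratios.** The closest works are those of Shen et al. (2021) and Bossens and Thomas (2024). Guo et al. (2017) omit early ratios using covariance estimates. Rowland et al. (2020) and Liu et al. (2020) study conditional expectations of the importance weight. These works propose or compare particular estimators. We give bounds for all estimators when the states to be dropped are unknown.

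**Other routes around the horizon.** Marginalized importance sampling uses recurring states or function approximation (Liu et al., 2018; Xie et al., 2019). Zhao et al. (2026) use sparsity in the state features. Sekhari et al. (2021) prove $H^{\Theta(d)}$ bounds for agnostic learning in rank-$d$ MDPs. Hiding a latent process behind a large, randomly labeled observation space, as in Lemma 4.1, is a standard device that also appears in their lower bound. Our classes restrict neither features nor rank.

**Low-order estimators.** The form of $\hat J_k$ is known. Its first-order version is the pseudoinverse estimator for slates under factored logging (Swaminathan et al., 2017). Higher orders appear in causal inference with low-order interactions (Cortez-Rodriguez et al., 2023). Cortez et al. (2022) extrapolate a polynomial in the treatment probability, and Tang et al. (2020) expand policy values in a Taylor series. What we add is exactness under adaptively occurring relevant states, the matching minimax constant, and the theory for unbounded counts.

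**Bernoulli factories and quasi-analyticity.** The function $J$ can be read as the output probability of a procedure that tosses a $\lambda$-coin at each relevant state. Nacu and Peres (2005) relate exponential tails of the toss count to analyticity, and Holtz et al. (2011) treat finite smoothness. Corollary 3.1 is a statistical counterpart of the Denjoy–Carleman theorem. Our continuation step is Bang's (1953) argument applied to noisy derivatives. Our lower bound combines the classical bump built from convolved uniform densities with the Poisson estimator of an exponential (see Beskos et al., 2006).

## 7 Discussion

Irrelevant steps leave the value function $J$ unchanged, but they add noise to every estimate of its derivatives. Each further order costs a factor of about $\chi H$ in variance. The distribution of the number of relevant steps determines how many orders are needed.

The results have limitations. The likelihood ratios and a valid budget must be known. The lower bounds use very large state spaces with uninformative names, so a good state representation can evade them. The constants in the two parts of Theorem 3.2 are far apart, and its lower bound is proved only for $\chi\ge1$.

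It would be useful to find the sharp constant in the exponent $\Theta(\sqrt k)$. Another question is how much an imperfect detector of relevant states can reduce the factor $B_k$.

## 8 Conclusion

Sparse relevance can remove the exponential dependence on the horizon even when no relevant state can be identified. Under a hard budget the minimax cost is asymptotic to $B_k/(4\varepsilon^2)$. Under moment bounds, the divergence of one series decides between polynomial and exponential cost. Both guarantees depend on irrelevance along the segment of policies, and irrelevance under the target alone is insufficient.

## Impact Statement

This work is theoretical. Its lower bounds caution against trusting evaluations that discard likelihood ratios on the basis of estimated relevance alone.

## A Upper bound for moment budgets

Set $F(\theta)=J(\sin^2\theta)-\frac12$, so that $J(1)=\frac12+F(\pi/2)$. Let $L_m=14\sqrt{mk_m}$ and $M_m=L_1\cdots L_m$, with $M_0=1$.

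### A.1 Smoothness of the value

**Lemma A.1.** *On $\mathcal M(\mathbf k)$, we have $|F^{(m)}(\theta)|\le M_m$ for all real $\theta$ and all $m\ge0$.*

*Proof.* The case $m=0$ is immediate. Let $m\ge1$, and assume that $K=(k_1\cdots k_m)^{1/m}$ is finite. Write $\rho_t=1+\xi_t\ge0$. The product in Lemma 3.1 has mean one, so
$$F(\theta)=\mathbb E_0\Big[\big(R-\tfrac12\big)\prod_{t:\ s_t\text{ relevant}}(\cos^2\theta+\rho_t\sin^2\theta)\Big].$$
Split this as $\sum_{\ell\ge0}F_\ell$. The term $F_0$ restricts the expectation to $N\le K$. For $\ell\ge1$, the term $F_\ell$ restricts it to $2^{\ell-1}K<N\le2^\ell K$. Each term is an entire function.

Take a complex $\theta$ with $|\operatorname{Im}\theta|\le r$. Put
$$b=|\cos\theta|^2+|\sin\theta|^2=\cosh(2\operatorname{Im}\theta)\le e^{2r^2},\qquad\lambda=|\sin\theta|^2/b.$$
Each factor of the product has modulus at most $b(1+\lambda\xi_t)$. The product of the terms $1+\lambda\xi_t$ over relevant steps is the likelihood ratio of the policy $\nu_\lambda$ from Lemma 3.1. Markov's inequality for $N^m$ under $\nu_\lambda$ gives
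$$|F_\ell(\theta)|\le\tfrac12\exp(2^{\ell+1}Kr^2)\,2^{-(\ell-1)m}.$$
This also holds for $\ell=0$, where the probability is simply bounded by one.

Choose $r^2=m/(2^{\ell+2}K)$. For real $\theta$, Cauchy's estimate yields
$$|F_\ell^{(m)}(\theta)|\le\tfrac12\,m!\,(16eK/m)^{m/2}\,2^{-\ell m/2}.$$
Summing over $\ell$ and using $m!\le m^m$,
$$|F^{(m)}(\theta)|\le2(16e)^{m/2}\sqrt{m!\,k_1\cdots k_m}\le M_m.\qquad∎$$

### A.2 Proof of Theorem 3.2(i)

Take the smallest admissible $d$, so that $k_d<\infty$.

**The estimator.** Let $P_d$ be the Taylor polynomial of degree $d-1$ at zero of
$$\hat F(\theta)=\frac1n\sum_{i=1}^n\Big(R^{(i)}-\frac12\Big)\sum_l\sigma_l^{(i)}\sin^{2l}\theta.$$
Set $\theta_d=0$. For $m=d,d-1,\dots,q+1$, let
$$\theta_{m-1}=\min\Big(\frac\pi2,\ \theta_m+\frac1{eL_m}\Big),$$
and let $P_{m-1}$ be the Taylor polynomial of degree $m-2$ of $P_m$ at $\theta_{m-1}$. Since $60>7e\pi$, we reach $\theta_q=\pi/2$. Output $\frac12+P_q(\pi/2)$. Only the $\sigma_l$ with $l<d$ are needed, which gives the operation count.

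**Sampling error.** We have $\mathbb E\hat F=F$. The $j$-th derivative of $\sin^{2l}\theta$ at zero vanishes for $2l>j$. It is always at most $2^jj!$ in modulus, because $|\sin\theta|\le1$ on $|\theta|=1/2$. By Lemma 3.2, for $j<d$,
$$\mathbb E\big(P_d^{(j)}(0)-F^{(j)}(0)\big)^2\le\frac{(2^jj!)^2B_d}{4n}.$$
Define
$$Y=\max\Big(1,\ \max_{j<d}\frac{e^{d-j}\,|P_d^{(j)}(0)-F^{(j)}(0)|}{M_j}\Big).$$
Since $k_m\ge m$, we have $M_j\ge14^jj!$. Therefore $\mathbb EY^2\le1+e^{2d}B_d/n\le2$ for the stated $n$.

**Propagation.** We claim that for $q\le m\le d$,
$$|(F-P_m)^{(j)}(\theta_m)|\le Ye^{j-m}M_j\qquad(0\le j<m).\tag{1}$$
This holds for $m=d$ by the definition of $Y$. Assume it holds for some $m>q$. Since $P_m^{(m)}=0$, Lemma A.1 gives the same bound for $j=m$ at every real point. Also $M_{j+i}\le M_jL_m^i$ whenever $j+i\le m$. Taylor's theorem, with remainder at order $m$, now gives
$$|(F-P_m)^{(j)}(\theta_{m-1})|\le\sum_{i=0}^{m-j}\frac{Ye^{j+i-m}M_jL_m^i}{i!\,(eL_m)^i}\le Ye^{j-(m-1)}M_j.$$
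The derivatives of $P_{m-1}$ and $P_m$ of order below $m-1$ agree at $\theta_{m-1}$. This proves (1) for $m-1$.

Taking $m=q$ and $j=0$, the final error is at most $Ye^{-q}$. Its root mean square is at most $\sqrt2e^{-q}\le\varepsilon$. ∎

## B Lower bound for moment budgets

We use the following moment bound. If $X\ge0$ and $\mathbb Ee^{tX}\le\exp(\mu(e^t-1))$ for all $t\ge0$, where $\mu>0$, then
$$\mathbb EX^m\le(\mu+m)^m.\tag{2}$$
To see this, apply $x^m\le(m/(et))^me^{tx}$ with $t=\log(1+m/\mu)\ge m/(\mu+m)$.

### B.1 A flat polynomial with few inputs

A *test of size $r$* is a symmetric function $h:\{\pm1\}^r\to[-1,1]$. Its *mean polynomial* is $x\mapsto\mathbb Eh(X_1,\dots,X_r)$, where the $X_i$ are independent signs with mean $x$. A *mixture* is a finite nonnegative measure $w$ on tests. Its *mean* is the integral of the mean polynomials.

**Lemma B.1.** *There is an absolute positive integer $A$ with the following property. Suppose $0<\kappa_1\le\dots\le\kappa_d<\infty$ and $\sum_{m\le d}(m\kappa_m)^{-1/2}\le1/24$. Then some mixture of tests of size at most $Ad$ satisfies*
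$$\int r^m\,dw\le A^{m+1}\kappa_1\cdots\kappa_m\qquad(0\le m\le d),$$
*and its mean $f$ is divisible by $x^d$ and has $f(1)\ge1/2$.*

*Proof.* Write $\ell_m=\sqrt{m\kappa_m}$ and $K_m=\kappa_1\cdots\kappa_m$. The hypothesis gives $m/\ell_m\le1$. Hence $\kappa_m\ge m$ and $K_m\ge m!$. Let $T=C_0d$, where $C_0\ge2$ is an absolute integer chosen in Step 4. Below, $C$ denotes absolute constants that do not depend on $C_0$.

**Step 1: a bump at $x=1$.** Let $U=G/\sqrt T+\sum_{m\le d}U_m/\ell_m$. Here $G$ is standard normal, the $U_m$ are uniform on $[-1,1]$, and all are independent. The standard deviation $\eta$ of $U$ is at most one. Its characteristic function is
$$\psi(\omega)=e^{-\omega^2/(2T)}\prod_{m\le d}\frac{\sin(\omega/\ell_m)}{\omega/\ell_m}.$$
Let $Z=\int\psi^6$. Since $\psi(\omega)\ge1-\eta^2\omega^2/2$, we have $Z\ge1/(32\eta)$.

The density of $U$ is log-concave. A log-concave density on the line with standard deviation $\eta$ is bounded by $1/\eta$ (Lovász and Vempala, 2007, Lemma 5.5). Plancherel's identity gives
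$$\int\psi^2\le2\pi/\eta\le64\pi Z.\tag{3}$$

Define the entire function
$$f_0(x)=Z^{-1}\int\psi(\omega)^6e^{i\omega(x-1)}\,d\omega,$$
so that $f_0(1)=1$. The sum of six independent copies of $U$ is a Gaussian of variance $6/T$ plus an independent variable $U'$ with $|U'|\le1/4$. Fourier inversion and analytic continuation give
$$f_0(x)=\frac{2\pi}Z\sqrt{\frac T{12\pi}}\ \mathbb E\exp\Big(-\frac{T(x-1-U')^2}{12}\Big).$$
For complex $|x|\le1/4$, the real part of $(x-1-U')^2$ is at least $3/16$. Thus
$$|f_0(x)|\le C\sqrt T\,e^{-T/64}\qquad(|x|\le1/4).\tag{4}$$

**Step 2: representation by tests.** Fix $\omega\ne0$ with $\psi(\omega)\ne0$, and set
$$u=1+\lfloor\log(1/|\psi(\omega)|)\rfloor,\quad\lambda=\omega^2/u,\quad b=\omega/\lambda,\quad\mu=\lambda\sqrt{1+b^2}.$$
Then $e^{-u}<|\psi|\le e^{1-u}$. The Gaussian factor of $\psi$ gives $\lambda\le2T$. Since $\lambda b^2=u$, we have $\mu\le\lambda+u/2$. Expanding the exponential,
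$$e^{i\omega x}=e^{\mu-\lambda}\sum_{r\ge0}\frac{e^{-\mu}\mu^r}{r!}\Big(\frac{1+ibx}{\sqrt{1+b^2}}\Big)^r.$$
Consider the tests
$$h_{\omega,r}(x_1,\dots,x_r)=\operatorname{Re}\Big[e^{-i\omega}\prod_{j\le r}\frac{1+ibx_j}{\sqrt{1+b^2}}\Big].$$
Let $w_0$ give $h_{\omega,r}$ the weight $Z^{-1}\psi^6e^{\mu-\lambda}\,\frac{e^{-\mu}\mu^r}{r!}\,d\omega$. This weight is even in $\omega$, while $b$ is odd. Hence the mean of $w_0$ is $f_0$. Absolute convergence on the unit disc is verified in Step 4.

**Step 3: moments.** For each $1\le j\le d$, the first $j$ sine factors of $\psi$ give
$$\omega^{2j}\psi^2\le j!\,K_j\le j^jK_j.$$
Let $1\le m\le d$. If $m\le u$, taking $j=m$ gives $\lambda^m\le K_m/\psi^2$. If $m>u$, taking $j=u$ gives $\lambda\le e^2K_u^{1/u}\le e^2K_m^{1/m}$. In both cases,
$$\lambda^m\le e^{2m}K_m/\psi^2.$$
We also have $(u/2)^m\le m!\,e^{u/2}$ and $m^m\le e^mm!$. Combining these bounds with $m!\le K_m$ and $e^u\le e/|\psi|$,
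$$e^{\mu-\lambda}(\mu+m)^m\le e^{u/2}3^m\big(\lambda^m+(u/2)^m+m^m\big)\le C^{m+1}K_m|\psi|^{-3}.$$
The outer inequality holds for $m=0$ as well. By (2) and (3),
$$\int r^m\,dw_0\le C^{m+1}K_m\qquad(0\le m\le d).$$

**Step 4: truncation and exact cancellation.** The mean polynomial of $h_{\omega,r}$ has modulus at most $2^{r/2}$ on the unit disc. By (3),
$$\int2^r\,dw_0=Z^{-1}\int\psi^6e^{2\mu-\lambda}\le e^{2T}Z^{-1}\int\psi^6e^u\le Ce^{2T}.$$
Remove all tests with $r>10T$. On the unit disc, the new mean $f_1$ differs from $f_0$ by at most $C2^{-5T}e^{2T}\le Ce^{-T}$.

By (4) and Cauchy's estimate, the coefficients $c_j$ of the real polynomial $f_1$ satisfy
$$\sum_{j<d}|c_j|\le C4^d\sqrt T\,e^{-T/64}.$$
Choose $C_0$ so large that, for all $d\ge1$, this sum is at most $e^{-d}/4$ and $f_1(1)\ge3/4$.

For each $j<d$, add the test $-\operatorname{sign}(c_j)\,x_1\cdots x_j$ with weight $|c_j|$. The resulting mean $f$ is divisible by $x^d$ and has $f(1)\ge1/2$. The $m$-th moment increases by at most $e^{-d}d^m\le m!\le K_m$. All tests have size at most $10C_0d$, so a large enough $A$ satisfies every requirement. ∎

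### B.2 Proof of Theorem 3.2(ii)

It suffices to treat $\chi=1$, because the class grows with $\chi$. Set
$$c=\frac1{48A},\qquad\kappa_m=\frac{k_{\max(m,q)}}A,\qquad p=\frac{k_1\cdots k_q}{k_q^{\,q}}\le1.$$
Since $\sum_{m\le q}m^{-1/2}\le2\sqrt q$, the hypothesis gives $\sum_{m\le d}(m\kappa_m)^{-1/2}\le2c\sqrt A\le1/24$.

**The design.** Take the mixture from Lemma B.1 and multiply its weights by $p/A$. Its total mass is now at most one. Assign the remaining mass to the zero test of size zero, and average the tests of each size. This gives a random size $r\le D:=Ad\le H$ and one test $h_r$ per size. Let $\zeta=(r,S)$, where $S$ is a uniform $r$-subset of the $H$ steps, and let $h(\zeta,a)=h_r(a_S)$.

**The budget.** Under every policy, $N\le r$. For $1\le m\le d$,
$$\mathbb Er^m\le p\prod_{j\le m}k_{\max(j,q)}\le k_1\cdots k_m.$$
Also $r\le Ad\le A\kappa_d=k_d$, which extends the bound to $m>d$. The instance therefore lies in $\mathcal M(\mathbf k)$.

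**The signal.** Write the mean of the rescaled mixture as $\sum_{j=d}^Db_jx^j$. A symmetric function of $r$ signs is a linear combination of the normalized polynomials $\sigma_j/\binom rj$. The coefficients are those of its mean polynomial. Averaging over $S$ turns $\sigma_j(a_S)/\binom rj$ into $\sigma_j(a)/\binom Hj$. Thus
$$g(a)=\sum_{j=d}^Db_j\frac{\sigma_j(a)}{\binom Hj},\qquad v=\sum_jb_j\ge\frac p{2A},\qquad\|g\|^2=\sum_{j=d}^D\frac{b_j^2}{\binom Hj}.$$
The same construction on $D$ steps gives a function bounded by one, so $\sum_jb_j^2/\binom Dj\le1$. Since $\binom Dj/\binom Hj\le(D/H)^j$, it follows that $\|g\|^2\le(Ad/H)^d$.

Finally, $\varepsilon\le cp$ gives $v/(2\varepsilon)\ge12$. Lemma 4.1 yields $n^*\ge(H/(Ad))^d\ge(cH/d)^d$. ∎

## C Proof of Theorem 3.3

**Part (i).** Every $\Lambda$-relevant state is relevant, so $\mathcal M_k\subseteq\mathcal M_k^\Lambda$.

For the converse, take a reachable state $s$. Let $\kappa(s)\le k$ be the largest number of $\Lambda$-relevant states on a trajectory from $s$, counting $s$ itself. We show by backward induction that $V^{\pi_\lambda}(s)$ has degree at most $\kappa(s)$ in $\lambda$. This is clear at terminal states.

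If $s$ is $\Lambda$-relevant, its action values have degree at most $\kappa(s)-1$. Averaging under $\pi_\lambda$ adds at most one to the degree.

If $s$ is $\Lambda$-irrelevant, the difference between any two of its action values has degree at most $\kappa(s)\le k$ and vanishes on $\Lambda$. It is therefore identically zero. Hence $s$ is irrelevant, and its value equals any one of its action values.

This completes the induction. It also shows that every reachable $\Lambda$-irrelevant state is irrelevant, as required.

**A common design for (ii) and (iii).** Call the action $-1$ a *deviation*. Fix integers $1\le\ell\le H'\le H$, and let $\zeta$ be uniform on $\{1,\dots,H'\}$. Set $y=1$ if step $\zeta$ is a deviation and fewer than $\ell$ deviations precede it. Otherwise set $y=0$. Let $h_0=\ell/H'-y$. If $X$ counts the deviations in the first $H'$ steps, then
$$\mathbb E_\zeta h_0=\frac{\ell-\min(\ell,X)}{H'}=\frac{(\ell-X)_+}{H'}.$$
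Under the target policy, only step $\zeta$ can be relevant to $h_0$. From any earlier state, whatever action is taken there, the target plays $+1$ at step $\zeta$ and obtains $y=0$. At any later state, $y$ is already fixed.

**Part (iii).** Take $H'=H$, $\ell=1$ and $h=h_0$. The instance lies in $\mathcal M_1^{\{1\}}$, with $v=1/H$ and $\|g\|^2=(1+\chi)^{-H}/H^2$. Apply Lemma 4.1.

**Part (ii).** Take $\chi=1$ and write $\Lambda\setminus\{1\}=\{\lambda_1,\dots,\lambda_m\}$. Let $H'=H-m$, $\ell=\lceil H'/4\rceil$, and
$$h=h_0\prod_{i=1}^m\frac{a_{H'+i}-\lambda_i}2.$$
Under each $\pi_{\lambda_i}$, the product has mean zero. All action values in the first $H'$ steps then equal $1/2$. The only possible $\Lambda$-relevant steps are thus the last $m$, together with step $\zeta$ when $1\in\Lambda$. Their number is at most $|\Lambda|\le k$.

We have $v\ge\frac14\prod_i\frac{1-\lambda_i}2$, so $v/(2\varepsilon)\ge5$. Hoeffding's inequality gives $\|g\|^2\le\Pr(X<H'/4)\le e^{-H'/8}$. Lemma 4.1 completes the proof. ∎

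## D Remaining rows of the table

**Bounded total influence.** Decompose each transition as
$$P(\cdot\mid s,a)=(1-\iota(s))P_0(\cdot\mid s)+\iota(s)P_1(\cdot\mid s,a).$$
Augment each state with a coin of bias $\iota(s)$, drawn on arrival, that selects the kernel. The policies $\pi_0$ and $\pi_1$ ignore the coin. The target value and the joint law of ratios and rewards are unchanged. We may therefore analyze the estimator of Theorem 3.2(i) in the augmented MDP.

States whose coin selects $P_0$ are irrelevant. Under any policy, the coin biases sum to at most $k$, so the exponential supermartingale gives $\mathbb E_\nu e^{tN}\le\exp(k(e^t-1))$ for $t\ge0$. By (2),
$$\mathbb E_\nu N^m\le(k+m)^m\le\prod_{j\le m}e(k+j).$$
The last step uses $(k+j)/(k+m)\ge j/m$ and $m!\ge(m/e)^m$. For the profile $k_m=e(k+m)$, the terms $(mk_m)^{-1/2}$ are at least $1/(m\sqrt{2e})$ once $m\ge k$. Hence Theorem 3.2(i) applies with $d=O(k+\log(1/\varepsilon))$.

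**Exponential tails.** For $k_m=km$, the terms are $1/(m\sqrt k)$. Part (i) of Theorem 3.2 applies with $q=\lceil\log(2/\varepsilon)\rceil$ and $d=\lceil(q+1)e^{60\sqrt k}\rceil$.

For the lower bound, assume $c\sqrt k\ge1$ and $\varepsilon\le c/e$. Take $q=\lfloor\log(c/\varepsilon)\rfloor$ and $d=\lfloor qe^{c\sqrt k-1}\rfloor$. Then
$$\sqrt{q/k_q}+\sum_{m=q+1}^d\frac1{m\sqrt k}\le\frac{1+\log(d/q)}{\sqrt k}\le c,\qquad\frac{k_1\cdots k_q}{k_q^{\,q}}=\frac{q!}{q^q}\ge e^{-q}\ge\frac\varepsilon c.$$
Part (ii) applies for all $H\ge d/c$. For large $k$ and small $\varepsilon$, both values of $d$ are $e^{\Theta(\sqrt k)}\log(1/\varepsilon)$. ∎
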